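# Quadratically Convergent Algorithms for Subanalytic Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of $\varphi(x)=\max_{1\le i\le N}f_i(x)$ on the entire space $E_n$ or on a set given by inequalities. All functions are continuously differentiable, and the initial level set is bounded. Demjanov (1968) gave methods whose limit points are stationary. We construct a deterministic method, using only values and gradients, with the same property.

If the functions are also subanalytic (for example, semialgebraic or real analytic), then the whole sequence converges R-quadratically to a stationary point, and accuracy $\epsilon$ takes $O(\log\log(1/\epsilon))$ evaluations. No growth condition, second-order condition, strict complementarity or constraint qualification is assumed, and stationary points need not be isolated. The rate is asymptotic, with constants that depend on the problem. Under constraints, stationarity is meant in the sense of Fritz John.

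On the entire space, a variant also has the optimal worst-case bound $O(\epsilon^{-2})$ when the gradients are Lipschitz. No deterministic method can improve the order $\log\log(1/\epsilon)$ on all analytic problems.

---

In this paper we study how fast a stationary point of the function

$$\varphi(x)=\max_{i\in\overline{1,N}}f_i(x)$$

can be approached when the problem is degenerate. Demjanov [1, Theorem 2] proved that if the $f_i$ are continuously differentiable and the initial level set is bounded, then every limit point of his descent method is stationary. That theorem gives neither convergence of the sequence nor a rate.

For data with tame geometry, convergence of the sequence has since been obtained from the Kurdyka–Łojasiewicz inequality ([2]–[4]). In particular, [4] covers minimax problems with definable data of class $C^2$. When the Łojasiewicz exponent $\theta$ exceeds $\frac12$, the estimate supplied by this theory is $O(k^{-(1-\theta)/(2\theta-1)})$, which may be an arbitrarily small power of $1/k$.

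Faster rates are known under further hypotheses. Superlinear convergence has been proved under second-order sufficiency [5], sharpness ([6], [7]), or quadratic growth with a constraint qualification [8]. Nearly linear convergence is known under quadratic or quartic growth with additional structure ([9], [10]). Methods of higher order ([11]–[13]) admit flatter minima, but they require derivatives up to an order governed by the degeneracy.

We show that, for continuously differentiable subanalytic data, quadratic convergence can be had without any of these hypotheses (Theorem 1, Section 3). We know of no earlier result of this generality, even for $N=1$. In Section 4 the method is combined with a worst-case guarantee on the entire space. In Section 5 the doubly logarithmic order is shown to be best possible for deterministic methods.

The method follows a curve of stationary points of perturbed problems and extrapolates along its fractional power series. The closest earlier work is the power series method of Morgan, Sommese and Wampler [14] for singular solutions of analytic equations; see Remark 3.

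## 1. Notation

Let $f_i$ $(i\in\overline{1,N})$ and $g_j$ $(j\in\overline{1,N_1})$ be continuously differentiable on $E_n$, and put

$$\Omega=\{x\mid g_j(x)\le0,\ j\in\overline{1,N_1}\}.$$

We allow $N_1=0$, in which case $\Omega=E_n$. A point $x_1\in\Omega$ is given. Throughout the paper the set

$$D=\{x\in\Omega\mid\varphi(x)\le\varphi(x_1)\}$$

is assumed to be bounded. Fix $R$ such that $\|x\|\le R$ on $D$, and let $K=\{x\mid\|x\|\le R+1\}$. The methods do not use $R$.

An *evaluation* is the computation of the values and gradients of all the $f_i$ and $g_j$ at one point. Arithmetic is exact. We write $a^+=\max\{a,0\}$, and $C$ denotes constants that may depend on the problem.

A point $y\in\Omega$ is *stationary* if the origin lies in the convex hull of the vectors $\nabla f_i(y)$ with $f_i(y)=\varphi(y)$ and $\nabla g_j(y)$ with $g_j(y)=0$. This is condition (5.2) of [1], and for $N_1=0$ it is condition (2.1) of [1]. Put

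$$\chi(x)=\sum_jg_j^+(x)+\min_{\lambda,\mu}\Big\{\Big\|\sum_i\lambda_i\nabla f_i(x)+\sum_j\mu_j\nabla g_j(x)\Big\|+\sum_i\lambda_i\big(\varphi(x)-f_i(x)\big)+\sum_j\mu_j|g_j(x)|\Big\},\tag{1.1}$$

where $\lambda_i,\mu_j\ge0$ and $\sum\lambda_i+\sum\mu_j=1$. The function $\chi$ is continuous and nonnegative, and its zeros are exactly the stationary points.

We say that *the data are subanalytic* if the graphs of all the $f_i$ and $g_j$ are subanalytic sets. Real analytic functions and continuously differentiable semialgebraic functions, such as $|x|^{3/2}$ and $(x^+)^2$, are examples.

Globally subanalytic sets, and maps with such graphs, will be called *definable*. We use the following standard facts ([15], [16]).

**(S1)** Semialgebraic sets and bounded subanalytic sets are definable. So is every set obtained from definable sets by a first-order formula. In particular, derivatives of definable maps, and extrema of definable functions over definable families of sets, are definable.

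**(S2)** A definable subset of the line is a finite union of points and intervals. If all the sets of a definable family are finite, then their cardinalities are bounded.

**(S3)** Definable sets are Borel sets. A definable subset of $E_n$ has dimension less than $n$ if and only if it has measure zero, and if and only if it is nowhere dense. Definable maps do not increase dimension. A definable map on an open set is of class $C^2$ near every point outside a set of measure zero.

**(S4)** If $u$ is a definable function on $(0,t_0)$, then $t^au(t^p)$ extends analytically to $t=0$ for some integers $a\ge0$, $p\ge1$. If $u$ is bounded, one may take $a=0$. If $u$ is positive, then $t^M<u(t)<t^{-M}$ for some integer $M$ and all small $t>0$.

## 2. An Auxiliary Problem and Its Stationary Points

Let $\Lambda$ be the unit simplex in $E_N$. For $t>0$ define

$$P(x,t)=\max_{\lambda\in\Lambda}\Big[\sum_i\lambda_if_i(x)-\frac t2\|\lambda\|^2\Big]+\frac1{2t}\sum_j\big(g_j^+(x)\big)^2 .$$

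This is the usual quadratic smoothing [17] together with a quadratic penalty. The first term lies between $\varphi(x)-t/2$ and $\varphi(x)$. The maximizing $\lambda$ is the projection of $(f_1(x),\dots,f_N(x))/t$ onto $\Lambda$. The function $P$ is continuously differentiable in $x$, and

$$\nabla_xP(x,t)=\sum_i\lambda_i\nabla f_i(x)+\sum_j\mu_j\nabla g_j(x),\qquad \mu_j=g_j^+(x)/t.\tag{2.1}$$

Given a vector $v$ with $\|v\|\le1$, an integer $c\ge3$ and a number $s\in(0,1)$, put

$$\Psi(x,s)=P(x,s^c)-s^c(v,x),\qquad F(x,s)=\nabla_x\Psi(x,s).\tag{2.2}$$

One evaluation at $x$ yields $\Psi(x,s)$ and $F(x,s)$ for every $s$.

The multipliers in (2.1) satisfy $\sum\lambda_i(\varphi-f_i)\le t/2$. Dividing them by $1+\sum\mu_j$ and substituting in (1.1), we obtain

$$\chi(x)\le\omega(x,s)\equiv\|F(x,s)\|+2s^3+2\sum_jg_j^+(x).\tag{2.3}$$

The next lemma shows that, for most $v$, the zeros of $F$ are regular and lose their regularity no faster than a power of $s$.

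**LEMMA 1.** *Let the data be subanalytic. There is a nowhere dense set $\Sigma\subset E_n$ of measure zero with the following property. For every $v\notin\Sigma$, $\|v\|\le1$, there are integers $c\ge3$ and $M\ge2$, a number $s_*\in(0,\frac12]$, and a finite family $\Gamma$ of curves $\gamma:[0,s_*]\to K$, each an analytic function of $s^3$, such that for $0<s\le s_*$:*

*1) The zeros of $F(\cdot,s)$ in $K$ are the points $\gamma(s)$, $\gamma\in\Gamma$.*

*2) For each $\gamma\in\Gamma$, the map $F$ is of class $C^2$ on the ball of radius $s^M$ about $(\gamma(s),s)$ in $E_{n+1}$, and its first and second derivatives there have norm at most $s^{-M}$. Moreover, $D_xF(\gamma(s),s)$ has an inverse of norm at most $s^{-M}$.*

*3) If $x\in K$ and $\|F(x,s)\|\le s^M$, then $\|x-\gamma(s)\|\le s^{-M}\|F(x,s)\|$ for some $\gamma\in\Gamma$.*

*Proof.* Let $U=\{x\mid\|x\|<R+2\}$. By (S1), the continuous map $G(x,t)=t^{-1}\nabla_xP(x,t)$ is definable on $U\times(0,1)$. Let $W$ be the open set of points near which $G$ is of class $C^2$, and let $S$ be its complement in $U\times(0,1)$. Both sets are definable, and $S$ has measure zero.

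Consider the definable set $B$ of pairs $(v,t)$ for which $G(x,t)=v$ has a solution $x\in U$ such that either $(x,t)\in S$, or $(x,t)\in W$ and $\det D_xG(x,t)=0$.

For almost every $t$, the section $S_t$ has measure zero. By (S3), its image under $G(\cdot,t)$ then has measure zero as well. By Sard's theorem, the critical values of $G(\cdot,t)$ on $W_t$ have measure zero. Hence $B$ has measure zero by Fubini's theorem.

Let $\Sigma$ be the set of $v$ for which $\{t\mid(v,t)\in B\}$ contains an interval. This set is definable and has measure zero, so it is nowhere dense.

Fix $v\notin\Sigma$. By (S2), $(v,t)\notin B$ for all small $t$. For such $t$, the solutions of $G(x,t)=v$ in $K$ form a compact set of isolated points, and so they are finite in number. By (S2), this number is constant for small $t$.

Ordering the solutions lexicographically gives finitely many bounded definable curves $\xi(t)$. By (S4), there is one integer $p$ such that all the maps $\xi(t^p)$ are analytic at $0$. Set $c=3p$ and $\gamma(s)=\xi(s^c)$. Since $F(x,s)=s^c(G(x,s^c)-v)$, assertion 1) holds.

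The map $F$ is of class $C^2$ on the open set $W'=\{(x,s)\mid s>0,\ (x,s^c)\in W\}$. For $\gamma\in\Gamma$, let $\rho(s)>0$ be half the distance from $(\gamma(s),s)$ to the complement of $W'$. Let $\beta(s)<\infty$ be the largest of $\|D_xF(\gamma(s),s)^{-1}\|$ and the maxima of $\|DF\|$ and $\|D^2F\|$ on the closed ball of radius $\rho(s)$ about this point. Both functions are positive and definable. By (S4), assertion 2) holds for small $s$ with some exponent $M_0\ge1$, and then with every larger exponent.

If $\|x-\gamma(s)\|\le s^{2M_0}$, Taylor's formula gives

$$\|F(x,s)\|\ge s^{M_0}\|x-\gamma(s)\|-\tfrac12s^{-M_0}\|x-\gamma(s)\|^2\ge\tfrac12s^{M_0}\|x-\gamma(s)\|.\tag{2.4}$$

Let $\kappa(s)$ be the minimum of $\|F(x,s)\|$ over those $x\in K$ whose distance from every $\gamma(s)$ is at least $s^{2M_0}$. Put $\kappa(s)=1$ if there are no such $x$. This function is definable, and it is positive by compactness and assertion 1). Thus $\kappa(s)>s^{M_1}$ for some integer $M_1$ and all small $s$. Together with (2.4), this proves assertion 3) for $M=\max\{M_0+1,M_1\}$. The lemma is proved.

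*Remark 1.* This use of Sard's theorem comes from probability-one homotopies [18]. Generic linear perturbations of semialgebraic optimization problems are studied in [19]. Here only the perturbation is generic, and it will tend to zero. The given problem need not be generic.

## 3. A Method of Successive Approximations

The difficulty can be seen in the function

$$\varphi(\xi,\eta)=|\eta-\xi^2|+\xi^4,$$

which is the maximum of two polynomials. Suppose that $\varphi\le a^4$ on a line segment. Comparing $\eta-\xi^2$ at the ends and at the midpoint, we find that $\xi$ varies by at most $\sqrt8\,a^2$ along the segment. Therefore a descending polygonal line from $(a,a^2)$, $a>0$, needs more than $1/(6a)$ links merely to halve $\xi$. We shall move along curves instead.

*The extrapolation step.* Let $v$, $c$ and an integer $M\ge2$ be given, together with a point $z$ and a number $s\in(0,\frac12]$. Put

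$$\delta=s^M,\qquad h=\delta^4,\qquad m=8M,\qquad T=4m+5,\qquad\sigma_i=s-ih\quad(0\le i\le m).$$

All the $\sigma_i$ lie in $(0,s]$. Form the matrix $A$ with columns

$$h^{-1}[F(z+he_j,s)-F(z,s)],\qquad j\in\overline{1,n},$$

where the $e_j$ are the coordinate vectors. If $A$ is singular, the step fails. Otherwise, for each $i$, start from $w=z$ and apply the substitution

$$w\ \longleftarrow\ w-A^{-1}F(w,\sigma_i)\tag{3.1}$$

$T$ times. Call the result $w_i$. Let $\pi$ be the vector polynomial of degree at most $m$ with $\pi(\sigma_i)=w_i$ for all $i$. The result of the step is

$$z'=\pi(s^2).$$

Including one evaluation at $z'$, the step uses at most

$$\nu=n+2+(8M+1)(32M+5)\tag{3.2}$$

evaluations, and it requires one matrix factorization.

**LEMMA 2.** *Let $v$, $c$, $M$ and $\gamma\in\Gamma$ be as in Lemma 1. For all sufficiently small $s$, if $\|z-\gamma(s)\|\le s^{4M}$, then the extrapolation step does not fail and*

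$$\|z'-\gamma(s^2)\|\le(s^2)^{4M}.$$

*This remains true if each value of $F$ is computed with an error of norm at most $\delta^{T+5}$.*

*Proof.* Since $\gamma'(0)=0$, we may assume that $\|\gamma'\|\le1$ on $[0,s]$. Let $J=D_xF(\gamma(s),s)$. The points used to form $A$ lie within $2h$ of $\gamma(s)$. By assertion 2) of Lemma 1, each column of $A-J$ has norm at most $2h/\delta+2\delta^{T+5}/h\le3\delta^3$. Hence, for small $s$,

$$\|A-J\|\le3\sqrt n\,\delta^3,\qquad\|A^{-1}\|\le2/\delta .$$

Fix $i$. The ball of radius $(m+1)h$ about $\gamma(\sigma_i)$ contains $z$. For $w$ in this ball, the point $(w,\sigma_i)$ lies within $(3m+1)h\le\delta$ of $(\gamma(s),s)$. Therefore, for small $s$,

$$\|I-A^{-1}D_xF(w,\sigma_i)\|\le2(3m+1+3\sqrt n)\,\delta^2\le\delta/2 .$$

Let $d_r$ be the distance to $\gamma(\sigma_i)$ after $r$ substitutions (3.1). Since $F(\gamma(\sigma_i),\sigma_i)=0$, we have

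$$d_{r+1}\le\tfrac12\delta d_r+2\delta^{T+4}$$

whenever the $r$th point is in the ball. By induction, all the points are in the ball and $d_r\le(m+1)\delta^{4+r}$ for $r\le T$. In particular,

$$\|w_i-\gamma(\sigma_i)\|\le(m+1)\delta^{4m+9}.\tag{3.3}$$

Let $\bar\pi$ be the polynomial of degree at most $m$ that interpolates the exact values $\gamma(\sigma_i)$. The curve $\gamma$ is analytic on $[0,s_*]$, and $|s^2-\sigma_i|\le s$. The remainder formula for interpolation, applied to each coordinate, gives

$$\|\bar\pi(s^2)-\gamma(s^2)\|\le Cs^{m+1}=Cs\,\delta^8,$$

with $C$ independent of $s$.

Each Lagrange basis polynomial has absolute value at most $h^{-m}=\delta^{-4m}$ at $s^2$. By (3.3),

$$\|\pi(s^2)-\bar\pi(s^2)\|\le(m+1)^2\delta^9 .$$

For small $s$, the sum of these two errors is at most $\delta^8=(s^2)^{4M}$. The lemma is proved.

Suitable values of $v$, $c$, $M$ are not known in advance, and neither is the size required of $s$. The method finds them by trial.

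**Method 1.** Fix a list of triples $(v_l,c_l,M_l)$, $l=1,2,\dots$. Here $v_l$ is a rational vector of norm at most $1$, and $c_l\ge3$, $M_l\ge2$ are integers. Every such triple is to occur infinitely often.

Let $x_1,x_2,\dots$ be any points of $\Omega$, beginning with the given one, such that $\varphi(x_{k+1})\le\varphi(x_k)$. We call them the *reference sequence* and put $\varphi_\infty=\lim\varphi(x_k)$. One may simply take $x_k=x_1$ for all $k$. One may also take the sequence produced by any descent method, such as those of [1].

Trial $l$ uses the $l$th triple and the numbers

$$s_0=\frac1{l+1},\qquad s_{k+1}=s_k^2 .$$

It has two parts.

*First part.* Start from $w=x_l$. As long as $\|F(w,s_0)\|>s_0^{5M}$, replace $w$ by

$$w-\alpha\,\frac{F(w,s_0)}{\|F(w,s_0)\|},$$

where $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ for which $\Psi(\cdot,s_0)$ decreases by at least $\frac12\alpha\|F(w,s_0)\|$. If $\|w-x_l\|>l$ at any time, end the trial. Otherwise call the final point $z_0$.

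*Second part.* For $k=0,1,\dots$, test the inequalities

$$\omega(z_k,s_k)\le s_k,\qquad\varphi(z_k)\le\varphi(x_{l+k})+s_k,\qquad\|z_k-z_{k-1}\|\le s_{k-1},\tag{3.4}$$

omitting the last one when $k=0$. If they hold, *accept* $z_k$ and compute $z_{k+1}$ by the extrapolation step from $(z_k,s_k)$. If a test or a step fails, end the trial.

When trial $l$ ends, trial $l+1$ begins. The accepted points, in order, are denoted by $y_1,y_2,\dots$.

**LEMMA 3.** *The first part of every trial is finite. For all sufficiently large $l$, it produces a point $z_0\in K$, and this point is accepted. Subanalyticity is not needed here.*

*Proof.* The map $F(\cdot,s_0)$ is uniformly continuous on the ball of radius $l+1$ about $x_l$. Hence $\alpha$ is bounded away from zero during the first part, and every move lowers $\Psi(\cdot,s_0)$ by at least a fixed amount. Since $\Psi(\cdot,s_0)$ is bounded on that ball, the first part is finite.

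Put $t=s_0^c\le s_0^3$. If $\|w\|\le R+2$ and $\Psi(w,s_0)\le\Psi(x_l,s_0)$, then, because $x_l\in D$,

$$\varphi(w)+\frac1{2t}\sum_j\big(g_j^+(w)\big)^2\le\varphi(x_l)+(2R+3)t.\tag{3.5}$$

The compact shell $R+1\le\|w\|\le R+2$ does not meet $D$. Therefore the function $\max\{\varphi-\varphi(x_1),g_1,\dots,g_{N_1}\}$ has a positive minimum on it. For large $l$, inequality (3.5) thus fails throughout the shell.

The moves have length at most $1$, so they cannot pass over the shell, and all the points remain in $K$. If also $l>2R+1$, the first part produces a point $z_0\in K$.

By (3.5), $\varphi(z_0)\le\varphi(x_l)+Cs_0^3$. Since $\varphi$ is bounded on $K$, (3.5) also gives $\sum g_j^+(z_0)\le C\sqrt t$, whence $\omega(z_0,s_0)\le Cs_0^{3/2}$. These constants do not depend on the triple. So (3.4) holds for $k=0$ when $l$ is large. The lemma is proved.

**THEOREM 1.** *Let the $f_i$ and $g_j$ be continuously differentiable on $E_n$, and let $D$ be bounded.*

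*1) Method 1 produces an infinite bounded sequence $\{y_k\}$. Every limit point $y^*$ of this sequence is stationary and satisfies $\varphi(y^*)\le\varphi_\infty$.*

*2) If the data are also subanalytic, then the whole sequence converges to such a point $y^*$. There is an index $k_0$ such that*

$$\|y_{k_0+k}-y^*\|\le2\cdot2^{-2^k},\qquad\chi(y_{k_0+k})\le2^{-2^k}\qquad(k=0,1,\dots).\tag{3.6}$$

*Each point after $y_{k_0}$ is obtained by one extrapolation step with a fixed triple $(v,c,M)$, and so costs at most the fixed number (3.2) of evaluations. Consequently, apart from any work spent on the reference sequence, distance $\epsilon$ from $y^*$ is reached with $O(\log\log(1/\epsilon))$ evaluations and arithmetic operations as $\epsilon\to0$. The numbers $k_0$ and $M$ and the implied constant depend on the problem and on the chosen list and reference sequence.*

*Proof.* In every trial $s_{k+1}\le s_k/2$, so that $\sum_{r\ge k}s_r\le2s_k$. We distinguish two cases.

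*Case (1). Some trial never ends.* All its points satisfy (3.4). Hence $\{z_k\}$ converges to a point $y^*$, and

$$\|z_k-y^*\|\le2s_k,\qquad\chi(z_k)\le s_k\le2^{-2^k},\qquad\varphi(y^*)\le\varphi_\infty .$$

By continuity, $\chi(y^*)=0$. Only finitely many evaluations precede $z_0$. Thus all the conclusions of both assertions hold.

*Case (2). Every trial ends.* By Lemma 3, all sufficiently late trials contribute points to $\{y_k\}$, and these points lie within $2s_0\le1$ of $K$. So the sequence is infinite and bounded. A point $y$ accepted in trial $l$ satisfies

$$\chi(y)\le\frac1{l+1},\qquad\varphi(y)\le\varphi(x_l)+\frac1{l+1}.$$

Letting $l\to\infty$, we obtain assertion 1).

It remains to show that Case (2) is impossible for subanalytic data. Suppose that it occurs. Since $\Sigma$ is nowhere dense, there is a rational vector $v\notin\Sigma$ with $\|v\|\le1$. Take $c$, $M$ and $\Gamma$ from Lemma 1.

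Infinitely many trials use the triple $(v,c,M)$. In each sufficiently late one, Lemma 3 and assertion 3) of Lemma 1 give

$$\|z_0-\gamma(s_0)\|\le s_0^{4M}\tag{3.7}$$

for some $\gamma\in\Gamma$. Since $\Gamma$ is finite, a single curve $\gamma$ satisfies (3.7) in infinitely many of these trials. Their points $z_0$ are accepted and tend to $\gamma(0)$. By assertion 1),

$$\gamma(0)\in\Omega,\qquad\varphi(\gamma(0))\le\varphi_\infty .\tag{3.8}$$

Consider one of these trials with $l$ large, and disregard the tests for the moment. By (3.7), Lemma 2 and induction, no extrapolation step fails, and

$$\|z_k-\gamma(s_k)\|\le s_k^{4M}\qquad\text{for all }k.$$

Assertion 2) of Lemma 1 then gives $\|F(z_k,s_k)\|\le s_k^{3M}$. Since $\gamma$ is analytic in $s^3$, we also have $\|z_k-\gamma(0)\|\le Cs_k^3$.

The functions $\varphi$ and $g_j$ are Lipschitz near $\gamma(0)$. Using (3.8), we obtain

$$\omega(z_k,s_k)\le Cs_k^3,\qquad\varphi(z_k)\le\varphi_\infty+Cs_k^3,\qquad\|z_k-z_{k-1}\|\le Cs_{k-1}^3,$$

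where $C$ depends on neither $k$ nor $l$. Choose the trial so late that $Cs_0^2\le1$. Since $\varphi_\infty\le\varphi(x_{l+k})$, all the tests (3.4) are passed, and the trial never ends. This contradiction proves the theorem.

*Remark 2.* The inequality $\varphi(y^*)\le\varphi_\infty$ means that the limit is at least as good as any limit point of the descent method used for reference. If $\Omega=E_n$ and the $f_i$ are convex, then $y^*$ is a global minimum point. Since $\Sigma$ has measure zero, one may also draw a single $v$ uniformly from the unit ball and list only the pairs $(c,M)$. Assertion 2) then holds with probability one, by the same proof.

*Remark 3.* Extrapolation along penalty and barrier trajectories goes back to Fiacco and McCormick [20]. A fractional power of the parameter is used in [14] for analytic equations, in [21] for degenerate complementarity problems, and in [22] for the central path of a semidefinite program. Deflation ([23], [24]) restores quadratic convergence at singular solutions of polynomial systems by means of higher derivatives.

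What is added here is a rate theorem, from any feasible starting point with a bounded level set, for real data that may have only one derivative at the solution. It rests on the power bounds of Lemma 1, on the passage from $s$ to $s^2$ at a fixed cost in Lemma 2, and on the tests (3.4), which remove the need to know any exponent.

*Remark 4.* Theorem 1 gives no bound on $M$ or on the work done before the last trial, and we make no claim of practical efficiency. The values $\varphi(y_k)$ need not decrease, and the $y_k$ need not be feasible. Assertion 2) does not cover functions such as $\exp(-1/x^2)$ or $|x|^{\sqrt2}$. By Lemma 2, the number of correct decimal places needed in $F$ during an extrapolation step is only a fixed multiple of $\log(1/s)$.

## 4. Minimization on the Entire Space

Let $N_1=0$, which is the setting of Theorem 2 of [1]. We now protect the method against a long series of unsuccessful trials. By the minimax theorem, (1.1) becomes

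$$\chi(x)=\varphi(x)-\min_{\|d\|\le1}\max_i\big[f_i(x)+(\nabla f_i(x),d)\big].\tag{4.1}$$

This is the measure for which Cartis, Gould and Toint [25] obtained the bound $O(\epsilon^{-2})$. The following descent process is a simple method of the same kind.

The process starts at $x_1$ and runs in stages $q=1,2,\dots$. Stage $q$ begins with an evaluation at the current point $x$, and with $\alpha=2^{-q}$. As long as $\chi(x)>2^{-q}$, take a minimizing $d$ in (4.1) and evaluate at $x+\alpha d$. Move to this point if

$$\varphi(x+\alpha d)\le\varphi(x)-\tfrac12\alpha2^{-q},\tag{4.2}$$

and halve $\alpha$ otherwise. The stage ends when $\chi(x)\le2^{-q}$.

**Method 2.** In each round, perform one evaluation of the descent process and then one evaluation of Method 1. The reference point $x_k$ is the current point of the descent process after its $k$th evaluation. Every trial and every extrapolation step uses at least one evaluation, so each reference point is available when it is needed.

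Give the label $2^{-q}$ to the final point of stage $q$, and the label $s_k$ to each point $z_k$ accepted by Method 1. Let $u_k$ be the point with the smallest label after $k$ rounds. In case of a tie take the earliest, and put $u_k=x_1$ until a labeled point appears.

**THEOREM 2.** *Let $\Omega=E_n$, let the $f_i$ be continuously differentiable, and let $D$ be bounded. The points $u_k$, each obtained after $2k$ evaluations, have the following properties.*

*1) The sequence $\{u_k\}$ is bounded. Every limit point $u^*$ is stationary and satisfies $\varphi(u^*)\le\varphi_\infty$.*

*2) Suppose that the $\nabla f_i$ are Lipschitz with constant $L\ge1$, and let $\Delta=\varphi(x_1)-\min\varphi$. For every $\epsilon\in(0,1)$, we have $\chi(u_k)\le\epsilon$ whenever*

$$k\ge16L\Delta\epsilon^{-2}+\log_2(4L)\log_2(2/\epsilon).$$

*3) Suppose that the $f_i$ are subanalytic; their gradients need not be Lipschitz. Then $\{u_k\}$ converges to a stationary point $u^*$, and there is $\varrho>1$, depending on the problem, such that*

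$$\|u_k-u^*\|+\chi(u_k)\le\exp(-\varrho^k)\qquad\text{for all large }k.$$

*Proof.* By convexity of the maximum in (4.1) as a function of $d$,

$$\varphi(x+\alpha d)\le\varphi(x)-\alpha\chi(x)+o(\alpha)\qquad(0<\alpha\le1),\tag{4.3}$$

where the remainder is uniform for $x\in D$. Thus $\alpha$ is bounded away from zero within each stage. Since $\varphi$ is bounded below on $D$, each stage is finite by (4.2).

It follows that the label of $u_k$ tends to zero. Every label is an upper bound for $\chi$ at its point, so $\chi(u_k)\to0$. For large $k$, the point $u_k$ is a term of $\{x_k\}$ or of $\{y_k\}$, with an index that tends to infinity. Assertion 1) now follows from Theorem 1.

Under the hypothesis of 2), the remainder in (4.3) is at most $L\alpha^2/2$. In stage $q$, inequality (4.2) therefore holds whenever $\alpha\le2^{-q}/L$. So $\alpha\ge2^{-q}/(2L)$ throughout the stage, and there are at most $\log_2(2L)$ halvings.

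Every move in the first $q$ stages lowers $\varphi$ by at least $4^{-q}/(4L)$. These stages thus take at most

$$4L\Delta\,4^q+q\log_2(4L)$$

rounds. Choosing $q$ with $\epsilon/2<2^{-q}\le\epsilon$ proves assertion 2).

For subanalytic data, the proof of Theorem 1 shows that some trial never ends. Hence there is $k_1$ such that, for $k\ge k_1$, the latest point accepted after $k$ rounds has label at most $2^{-2^{(k-k_1)/\nu}}$. The labels supplied by the descent process in $k$ rounds are at least $2^{-k}$, and the earlier trials supply only finitely many labels.

For large $k$, therefore, $u_k$ is the latest point of the last trial. Its distance from the limit is at most twice its label. This proves assertion 3) with any $\varrho\in(1,2^{1/\nu})$, and completes the proof.

*Remark 5.* Among bounds independent of $n$, the order $L\Delta\epsilon^{-2}$ is optimal already for $N=1$ [26]. Method 2 uses neither $L$ nor $\Delta$, and it is not told which hypotheses of Theorem 2 hold.

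## 5. A Special Case

We show that the order $\log\log(1/\epsilon)$ cannot be lowered, even when $n=N=1$ and $N_1=0$. The argument adapts the one used for root finding by Brent, Winograd and Wolfe [27], and we include it for completeness.

**THEOREM 3.** *Suppose that a deterministic rule chooses real numbers $w_1,w_2,\dots$, each from the values of $f$ and $f'$ at the preceding ones. Then there is a real analytic function $f$ on $E_1$, with $\frac12\le f''\le2$, whose minimum point $x^*$ satisfies*

$$|w_k-x^*|\ge100^{-5^k}\qquad\text{for all }k\ge1.$$

*Proof.* Put $a_k=100^{-5^k}$ and $f^{(0)}(x)=x^2/2$. Suppose that $f^{(k)}$ has been constructed. Let $\xi_k$ be its minimum point, and let $w_1,\dots,w_{k+1}$ be the first points that the rule chooses for it. Define

$$p_k(x)=\sin(x-\xi_k)\prod_{j=1}^k\frac{(x-w_j)^2}{1+(x-w_j)^2},\qquad f^{(k+1)}=f^{(k)}\pm a_kp_k .$$

Since $p_k$ and $p_k'$ vanish at $w_1,\dots,w_k$, neither sign changes the points $w_1,\dots,w_{k+1}$.

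In the complex strip $|\operatorname{Im}x|\le\frac12$, each fraction has modulus at most $1$, and so $|p_k|\le2$. By Cauchy's estimate, $|p_k''|\le16$ on the real line. Hence the $f^{(k)}$ converge to an analytic function $f$, and all these functions have second derivatives in $[\frac12,2]$.

Let $b_k=p_k'(\xi_k)\in[0,1]$. The two signs move the minimum point in opposite directions, each by a distance between $a_kb_k/2$ and $2a_k$. Choose the sign so that

$$|\xi_{k+1}-w_{k+1}|\ge a_kb_k/2 .$$

Summing the displacements, we also have $|\xi_k-\xi_j|\le4a_j$ for $k\ge j$.

We claim that $|\xi_j-w_j|\ge5a_j$ for every $j\ge1$. Suppose that this holds for $1\le j\le k$, where $k\ge0$. Then $|\xi_k-w_j|\ge a_j$ for these $j$, and consequently

$$\tfrac12a_kb_k\ge\tfrac12a_k\prod_{j=1}^ka_j^3=\tfrac12\,100^{-(19\cdot5^k-15)/4}\ge5a_{k+1}.$$

This proves the claim. Passing to the limit, we obtain $|x^*-w_j|\ge a_j$ for all $j$.

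Finally, $f-f^{(k)}$ and its derivative vanish at $w_1,\dots,w_k$. So the rule chooses these same points when it is applied to $f$. The theorem is proved.

*Remark 6.* If a method reports an approximation after each evaluation, we may insert the reported points among the $w_k$. For the resulting $f$, the error after $k$ evaluations is at least $100^{-25^k}$. Thus, for deterministic methods, the form of the estimate in assertion 3) of Theorem 2 is best possible. We do not determine the best value of $\varrho$.
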